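# Recovering Point Configurations from Triplets: The Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal embedding reconstructs points in $\mathbb R^d$ from comparisons that say which of two points is closer to a third. We study its worst-case accuracy when the points are only assumed to be $\varepsilon$-dense in a domain. Ellenberg and Jain determined the exponent of $\varepsilon$ on the line and asked for its value in higher dimensions, where the known upper bound is $O(\varepsilon^{1/2})$. We show that, for root mean square error, the exponent is exactly $2$ in every dimension $d\ge10$. Every embedding consistent with the triplets has error $O(\varepsilon^2\log^{2/3}(1/\varepsilon))$, and error $\Omega(\varepsilon^2)$ is unavoidable. For $2\le d\le9$ we obtain the exponent $2-4/(d^2+d+2)$. The main ingredient is a nearly sharp estimate on the distances from a typical point of a well-spread set.

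## 1 Introduction

In *ordinal embedding*, a learner must place objects in Euclidean space using only comparative judgments. Suppose that the objects are in fact a finite set $X\subset\mathbb R^d$. How well do the comparisons determine their positions?

We consider triplet comparisons, the kind usually collected from people:

- for all $x,y,y'\in X$, the learner is told which of $y,y'$ is closer to $x$;
- the learner returns any non-constant map $f:X\to\mathbb R^d$ that contradicts none of these answers.

The data thus consist of one ranking per point. They are unchanged by rigid motions and rescaling, so error is measured after aligning $f(X)$ with $X$ by a similarity.

Some assumption on $X$ is necessary, since two distant clusters can be pulled further apart without changing any answer. The standard assumption is that $X$ is $\varepsilon$-dense in a fixed domain. Under it, Arias-Castro (2017, Remark 1) reports the rate $O(\varepsilon^{1/2})$ for triplets.

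Ellenberg and Jain (2019) showed that the rate on the line is $\varepsilon^{1+o(1)}$. In dimension $d$, they observed that a point can sometimes be moved by $\varepsilon^{2d+o(1)}$ without detection. They asked for the optimal rate, and in particular whether it improves with $d$. Our first result caps the possible improvement.

**Informal theorem 1.** In every dimension, there are two $\varepsilon$-dense configurations with identical comparisons whose root mean square distance, after any alignment, is $\Omega(\varepsilon^2)$.

The example is a perturbed grid. Its squared distances cluster at spacing about $\varepsilon^2$, which leaves the points room to move. A harder instance would need wider gaps in the distances seen from each point, but it could place those gaps differently for different points. Our main result shows that, in high dimension, this freedom gains at most a logarithmic factor.

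**Informal theorem 2.** Let $d\ge10$. For every $\varepsilon$-dense configuration, every embedding consistent with its triplets has root mean square error $O(\varepsilon^2\log^{2/3}(1/\varepsilon))$. For $2\le d\le 9$, the same holds with the exponent $2$ replaced by $2-4/(d^2+d+2)$.

This determines the optimal exponent for root mean square error when $d\ge10$. Ellenberg and Jain work mainly with the largest displacement, though they also consider averages. We do not determine the exponent for the largest displacement, or for $2\le d\le9$ (see Remark 7).

## 2 Related Work

Ordinal embedding goes back to Shepard (1962) and Kruskal (1964). Two lines of work bear on our question.

**Consistency and rates.** Kleindessner and von Luxburg (2014) proved consistency when all pairs of distances are compared. Arias-Castro (2017) obtained the rate $O(\varepsilon)$ in that setting and extended consistency to triplets. We use his uniqueness theorem for dense sets. Our rates are faster than $\varepsilon$ for every $d\ge2$, although they use triplets only.

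Coda and Arias-Castro (2026) prove uniqueness on spheres. Le Gouic (2015) recovers general geodesic metrics from full ordinal information. Jain, Jamieson and Nowak (2016) treat noisy triplets with a known link function, where the response probabilities carry metric information.

**Distances in well-spread sets.** The grid is also the classical obstruction in the distance problem of Falconer (1985). Solymosi and Vu (2003) and Iosevich and Rudnev (2007) studied distances in homogeneous sets by combinatorial and Fourier methods. Guth, Solomon and Wang (2019) proved a nearly sharp bound on separated distances for well-spaced planar sets. A recent preprint resolves Falconer's conjecture (OpenAI, 2026). These last two results pool the distances over all pairs. Triplets require control of *pinned* distances, which are measured from a single point, so we prove the estimate we need directly.

Our proof borrows several standard devices. These are the Halász–Montgomery large values method and the majorant principle (see Montgomery, 1994), the duality argument of Tomas (1975), and the counting of nearby pairs on a rich line, in the spirit of Solymosi and Vu (2003). Lemma 9 is related to the discrete restriction estimates of Bourgain and Demeter (2015), but its proof does not use decoupling.

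## 3 Preliminaries

Fix $d\ge2$ and a bounded, connected, open set $U\subset\mathbb R^d$. A finite set $X\subset\overline U$ is *$\varepsilon$-dense* if every point of $U$ is within distance $\varepsilon$ of $X$. A *similarity* is a map $x\mapsto cRx+b$ with $c>0$ and $R$ orthogonal.

**Definition 1 (triplet-preserving map).** A map $f:X\to\mathbb R^d$ preserves triplets if, for all $x,y,y'\in X$,
$$|x-y|<|x-y'|\ \Longrightarrow\ |f(x)-f(y)|\le|f(x)-f(y')|.$$

If nearly all of $X$ is piled at one location, an unweighted average measures the error at that location alone. We therefore average with weights that do not concentrate.

**Definition 2 (balanced weights).** A probability measure $\nu$ on $X$ is $A$-balanced if $\nu(B(x,\varepsilon))\le A\varepsilon^d$ for all $x\in\mathbb R^d$.

For example, the uniform measure on an $\varepsilon$-dense, $\varepsilon$-separated set is balanced, with $A$ depending only on $U$. Moreover, every $\varepsilon$-dense set carries balanced weights. Let $\pi:U\to X$ be a nearest-point map, and let $\mu$ be the image under $\pi$ of the uniform distribution on $U$. We call $\mu$ the *Voronoi weights*.

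**Definition 3 (error).** The root mean square error of $f$ is
$$\operatorname{err}_\nu(f)=\inf_{S\text{ a similarity}}\Big(\int|S(f(x))-x|^2\,d\nu(x)\Big)^{1/2}.$$

**Notation.** Constants $c,C$, and those implicit in $\lesssim$, depend only on $U$ and $A$ unless stated otherwise. We always take $\varepsilon$ small. Balanced weights satisfy
$$\nu(B(x,r))\lesssim(\varepsilon+r)^d\qquad\text{for all }r>0. \tag{3.1}$$
Our rate is $\delta=\varepsilon^\alpha\log^{2/3}(1/\varepsilon)$, where
$$\alpha=2\quad(d\ge10),\qquad\quad \alpha=2-\frac4{d^2+d+2}\quad(2\le d\le9).$$

## 4 A lower bound in every dimension

We begin with the obstruction. The proof is in Appendix A.

**Theorem 4.** *Let $U=(0,1)^d$. For every small $\varepsilon$, there are $\varepsilon$-dense sets $X,X'\subset U$ and a bijection $f:X\to X'$ that preserves the outcome of every distance comparison, including ties. The uniform measure $\nu$ on $X$ is $O_d(1)$-balanced, and $\operatorname{err}_\nu(f)\ge c\varepsilon^2$.*

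**Proof outline:** Shift alternate layers of a grid in opposite directions. All positive shifts up to a small multiple of $\varepsilon^2$ order the distances in the same way. No similarity can undo an alternating displacement. ∎

## 5 Recovery from triplets at the quadratic rate

A triplet constrains $f$ tightly when $|x-y|$ and $|x-y'|$ are nearly tied. We show that near-ties at scale $\delta$ are plentiful, on both sides of equality, and then convert them into bounds on positions.

### 5.1 The distances seen from a typical point

For balanced weights $\nu$ and $\Lambda\ge1$, define the *pinned energy*
$$\mathcal E(\Lambda)=\sup_{\|b\|_{L^2(\nu)}\le1}\int\!\!\int_{\Lambda\le|\lambda|\le2\Lambda}\Big|\int b(y)\exp(2\pi i\lambda|x-y|^2)\,d\nu(y)\Big|^2d\lambda\,d\nu(x).$$
It measures how uneven the squared distances from a typical $x$ are at resolution $1/\Lambda$. The following bound is proved in Appendix B.

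**Theorem 5.** *Let $\beta=\min(d-1,3/2)$. For all $A$-balanced $\nu$ and all $\Lambda\ge1$,*
$$\mathcal E(\Lambda)\lesssim\Lambda^{-\beta}\log(2\Lambda)+(\delta\Lambda)^{3/2}.$$

**Proof outline:** Lift each $y$ to $(y,|y|^2)$. The energy is then an integral of a Fourier transform along rays in $\mathbb R^{d+1}$, one ray for each $x$. By duality, it suffices to control the large Fourier coefficients on translates of these rays. We first show that large coefficients cannot crowd into any ball. A line containing many of them contains many nearby pairs, and each pair nearly determines the direction of the line, hence $x$. Such lines are therefore rare. For $d\ge10$, the resulting bound is summable over the sizes of the coefficients. ∎

### 5.2 From near-ties to positions

We now state the main result, whose proof is in Appendix C.

**Theorem 6.** *There are $\varepsilon_0,C>0$, depending only on $U$ and $A$, with the following property. Let $X$ be $\varepsilon$-dense with $\varepsilon\le\varepsilon_0$, and let $f:X\to\mathbb R^d$ be non-constant and preserve triplets. Then there is a similarity $S$ such that, for every $A$-balanced $\nu$,*
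$$\Big(\int|S(f(x))-x|^2\,d\nu(x)\Big)^{1/2}\le C\varepsilon^\alpha\log^{2/3}(1/\varepsilon).$$
*The same similarity satisfies $\max_{x\in X}|S(f(x))-x|\le C\varepsilon$.*

**Proof outline:** Align $f$ by least squares, and suppose that the error is much larger than $\delta$. By Theorem 5, near-ties at a smaller scale are distributed like exact isosceles triangles in $U$. Since $f$ reverses none of them, any weak limit of the normalized error preserves isosceles triangles to first order. The limit is thus an infinitesimal similarity, and the alignment forces it to vanish. The same near-ties then locate almost every point relative to the others. A tail bound handles the remaining points. ∎

**Remark 7.** For $d\ge10$, Theorems 4 and 6 match up to the factor $\log^{2/3}(1/\varepsilon)$. We do not know whether this factor, or the restriction on $d$, is necessary. For the largest displacement, these theorems only place the worst case between $c\varepsilon^2$ and $C\varepsilon$.

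# Supplementary Materials

- Appendix A: the lower bound (Theorem 4).
- Appendix B: the pinned energy (Theorem 5).
- Appendix C: recovery from near-ties (Theorem 6).

## A The lower bound

Let $N=\lceil2\sqrt d/\varepsilon\rceil$, and let $\mathbf e_1$ be the first coordinate vector. For $z\in\{1,\dots,N-1\}^d$, put
$$v(z)=(-1)^{z_1}\mathbf e_1,\qquad x_z(t)=\frac{z+tv(z)}N .$$
Then $N^2|x_z(t)-x_{z'}(t)|^2=a_0+2ta_1+t^2a_2$. The $a_i$ are integers independent of $t$, with $|a_1|\le2N$ and $a_2\in\{0,4\}$. For every $0<t\le1/(10N)$, the distances are therefore ordered lexicographically by $(a_0,a_1,a_2)$.

Fix $t=1/(10N)$ and define $f(x_z(t/2))=x_z(t)$. This map preserves all comparisons. Both configurations are $\varepsilon$-dense, and their uniform measures are balanced.

Let $S$ be a similarity with linear part $R$. For some vector $b$,
$$E(z):=N\big(S(x_z(t))-x_z(t/2)\big)=(R-I)z+b+t(R-I/2)v(z).$$
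On three consecutive grid points we have
$$|E(z+\mathbf e_1)-E(z-\mathbf e_1)|=2|(R-I)\mathbf e_1|,$$
$$|E(z+\mathbf e_1)-2E(z)+E(z-\mathbf e_1)|=4t|(R-I/2)\mathbf e_1|.$$
One of $|(R-I)\mathbf e_1|$ and $|(R-I/2)\mathbf e_1|$ is at least $1/4$. Hence $|E|\ge t/4$ at one of the three points. A constant fraction of the points thus have error at least $t/(4N)\gtrsim\varepsilon^2$, which proves Theorem 4. ∎

## B The pinned energy

For $u=(\xi,\lambda)\in\mathbb R^d\times\mathbb R$, write
$$F_b(u)=\int b(y)\exp\big(2\pi i(\xi\cdot y+\lambda|y|^2)\big)\,d\nu(y),\qquad F=F_1 .$$
We call $\lambda$ the *height* of $u$. Norms of $b$ are taken in $L^2(\nu)$.

Give $\Omega=X\times[\Lambda,2\Lambda]$ the measure $d\omega=d\nu\,d\lambda$, and identify $(x,\lambda)\in\Omega$ with $u=(-2\lambda x,\lambda)$. Negative $\lambda$ are handled by conjugating $b$, so
$$\mathcal E(\Lambda)\le2\sup_{\|b\|\le1}\int_\Omega|F_b|^2\,d\omega. \tag{B.1}$$

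### B.1 Large Fourier coefficients are spread out

**Lemma 8.** *Let $B\subset\mathbb R^{d+1}$ be a ball of radius $R\ge1$. There are a function $q$ on $B$ with $|q|\le1$ and a positive definite function $k$ with*
$$|k(\xi,\lambda)|\le(1+4\lambda^2)^{-d/4}\exp\Big(-\frac{\pi|\xi|^2}{1+4\lambda^2}\Big) \tag{B.2}$$
*such that, for every $b$ and every finite complex measure $\sigma$ on $B$,*
$$\Big|\int F_b\,d\sigma\Big|^2\lesssim(1+\varepsilon R)^d\,\|b\|^2\,\langle q\sigma,q\sigma\rangle .$$
*Here $\langle\sigma,\sigma'\rangle=\iint k(u-u')\,d\sigma(u)\,d\overline{\sigma'}(u')$.*

**Proof.** Fix a Schwartz function $\psi$ with $|\psi|\ge1$ on the unit ball and $\widehat\psi$ supported in the unit ball. Let $u_0$ be the center of $B$. Set $G(u)=\psi((u-u_0)/R)F_b(u)$ and $q(u)=1/\psi((u-u_0)/R)$.

The transform $\widehat G$ is the convolution of the lift of $b\nu$ to the paraboloid with a function of size $O(R^{d+1})$ supported in $B(0,1/R)$. By Cauchy–Schwarz and (3.1),
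$$\|\widehat G\|_2^2\lesssim R^{d+1}(\varepsilon+1/R)^d\|b\|^2=R(1+\varepsilon R)^d\|b\|^2 .$$

The weight $\Gamma(y,s)=\exp(-\pi|y|^2-\pi R^2(s-|y|^2)^2)$ is bounded below on the support of $\widehat G$. Let $k$ be $R$ times its inverse Fourier transform. Then $k$ is positive definite, and Gaussian integration gives (B.2). Finally, Fourier inversion and Cauchy–Schwarz give
$$\Big|\int F_b\,d\sigma\Big|^2=\Big|\int Gq\,d\sigma\Big|^2\lesssim\|\widehat G\|_2^2\,R^{-1}\langle q\sigma,q\sigma\rangle .\qquad∎$$

For $0<\tau\le1$, let $S_\tau$ be the set of $n\in\mathbb Z^{d+1}$ such that $|F|\ge\tau$ somewhere in the cell $n+[0,1)^{d+1}$.

**Lemma 9.** *Let $d\ge10$. Every ball $B$ of radius $1\le R\le\varepsilon^{-2}$ satisfies*
$$\#(S_\tau\cap B)\lesssim\tau^{-3}(1+\varepsilon R)^d .$$

**Proof.** Let $L$ be the supremum of $\#(S_\tau\cap B)/(1+\varepsilon R)^d$ over all such balls. It is finite. Choose a ball for which this ratio is at least $L/2$.

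Let $K\ge2$ be an integer, and cut the range of heights in the ball into $K$ equal intervals. One interval contains the heights of a set $S'\subset S_\tau\cap B$ with
$$\#S'\ge L(1+\varepsilon R)^d/(2K).$$
In each cell of $S'$, choose a point where $|F|\ge\tau$. Place masses of modulus one at these points, with phases chosen so that the resulting measure $\sigma$ satisfies $\int F\,d\sigma\ge\tau\#S'$. Apply Lemma 8 on a ball of radius $O(R)$ containing them. Write $q\sigma=\sum_j\sigma_j$, where $\sigma_j$ comes from the cells of height $j$.

By (B.2), $\langle\sigma_j,\sigma_j\rangle$ is at most a constant times the number of cells of $S'$ at height $j$. Since $k$ is positive definite, Cauchy–Schwarz shows that the terms $\langle\sigma_j,\sigma_{j'}\rangle$ with $|j-j'|\le K$ contribute $O(K\#S')$ in total.

The remaining terms have $r\le|j-j'|<2r$ for some dyadic $r\in[K/2,2R/K]$. Fix one point, cover the possible positions of the other by balls of radius $r$, and sum the Gaussian in (B.2). By the definition of $L$, this range contributes at most a constant times
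$$\#S'\cdot r^{-d/2}L(1+\varepsilon r)^d\lesssim\#S'\cdot L\big(r^{-d/2}+(\varepsilon^2r)^{d/2}\big).$$
As $\varepsilon^2R\le1$, the sum over $r$ is $O(\#S'\,LK^{-d/2})$.

Lemma 8 now gives $\tau^2\#S'\lesssim(1+\varepsilon R)^d(K+LK^{-d/2})$. Consequently
$$\tau^2L\lesssim K^2+LK^{1-d/2}\le K^2+LK^{-4}.$$
Taking $K=\lceil C\tau^{-1/2}\rceil$ with $C$ large absorbs the last term and yields $L\lesssim\tau^{-3}$. ∎

By covering, the lemma also holds for radii up to any constant multiple of $\varepsilon^{-2}$.

### B.2 Few lines contain many large coefficients

Let $d\ge10$ and $1\le\Lambda\le\varepsilon^{-2}$. Put $S=S_\tau\cap B(0,C\Lambda)$, with $C$ large enough that the ball contains every cell meeting $\Omega-\Omega$.

For $x\in X$, partition $\mathbb Z^{d+1}$ into *$x$-tubes*
$$\{(\xi,\lambda)\in\mathbb Z^{d+1}:\ \xi+2\lambda x\in a+[0,1)^d\},\qquad a\in\mathbb Z^d .$$
Each tube has exactly one point at each integer height. For $m=1,2,4,\dots$, say that $n\in S$ has *class $m$ for $x$* if its $x$-tube contains at least $m$ and fewer than $2m$ points of $S$. Let $N_m(x)$ be the number of such $n$.

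**Lemma 10.** $\displaystyle\int N_m\,d\nu\lesssim\tau^{-6}(1+\varepsilon\Lambda)^d\,m^{-(d+1)/2}.$

**Proof.** For bounded $m$, use $N_m\le\#S$ and Lemma 9. Otherwise let $\ell=\lfloor\sqrt m\rfloor$.

Consider a tube of class $m$, and list the heights of its points of $S$ as $h_1<h_2<\cdots$. They span an interval of length $O(\Lambda)$, so $\sum_i(h_{i+2\ell}-h_i)\lesssim\ell\Lambda$. At least $m/4$ indices $i$ therefore satisfy $h_{i+2\ell}-h_i\le C\Lambda/\ell$. For each of them, the $\ell$ indices $j\in(i+\ell,i+2\ell]$ satisfy
$$\ell\le h_j-h_i\le C\Lambda/\ell .$$
Thus $\ell N_m(x)$ is at most a constant times the number of pairs in $S$ that share an $x$-tube and have height difference in $[\ell,C\Lambda/\ell]$.

Suppose a pair with height difference in $[r,2r)$ shares an $x$-tube. Its points are then within distance $O(r)$ of each other. By Lemma 9, there are $O(\#S\cdot\tau^{-3}(1+\varepsilon r)^d)$ such pairs. Each pair confines $x$ to a ball of radius $O(1/r)$, which has measure $O((\varepsilon+1/r)^d)$. Summing over dyadic $r$ with $\ell/2\le r\le C\Lambda/\ell$,
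$$\ell\int N_m\,d\nu\lesssim\tau^{-3}\#S\sum_r\big(r^{-d}+(\varepsilon^2r)^d\big)\lesssim\tau^{-3}\#S\cdot\ell^{-d}.$$
Applying Lemma 9 to $\#S$ completes the proof. ∎

### B.3 Proof of Theorem 5

**Case 1: $d\ge10$ and $\Lambda\le\varepsilon^{-2}$.** Set
$$Q=(1+\varepsilon\Lambda)^d(\varepsilon+1/\Lambda)^d\lesssim(\Lambda^{-1}+\varepsilon^2\Lambda)^d,\qquad \rho=(\Lambda^{-1}+\varepsilon^2\Lambda)^{3/2}.$$
We claim that every measurable $Z\subset\Omega$ satisfies
$$\iint_{Z\times Z}|F(u-u')|\,d\omega\,d\omega\lesssim\rho\,\omega(Z). \tag{B.3}$$

Fix $\tau$ and $m$. Consider the pairs $(u,u')\in Z^2$, with $u=(-2\lambda x,\lambda)$, for which the cell of $u-u'$ belongs to $S$ and has class $m$ for $x$. Let $I_{\tau,m}$ be their measure. We bound the sections of this set in two ways.

- *Fix $u$.* A unit cube has $\omega$-measure $O((\varepsilon+1/\Lambda)^d)$. So the possible $u'$ have measure $O(D(x))$, where $D(x)=(\varepsilon+1/\Lambda)^dN_m(x)$.
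- *Fix $u'$ and $x$.* As $\lambda$ varies, $u-u'$ moves along a line parallel to $(-2x,1)$. The cells it visits belong to $O(1)$ $x$-tubes. So the possible $\lambda$ have Lebesgue measure $O(m)$.

The second bound alone gives $I_{\tau,m}\lesssim m\,\omega(Z)$. Alternatively, for any $D_0>0$, use the first bound when $D(x)\le D_0$ and the second otherwise. Markov's inequality then gives
$$I_{\tau,m}\lesssim\Big(D_0+\frac m{D_0}\int D\,d\nu\Big)\omega(Z).$$
Optimizing over $D_0$ and using Lemma 10, we obtain
$$I_{\tau,m}\lesssim\min\big\{m,\ Q^{1/2}\tau^{-3}m^{-(d-1)/4}\big\}\,\omega(Z).$$
The sum over dyadic $m$ is $O\big((Q^{1/2}\tau^{-3})^{4/(d+3)}\omega(Z)\big)$. Since $|F|\le1$, the left side of (B.3) is at most a constant times
$$Q^{2/(d+3)}\,\omega(Z)\sum_{\tau=1,\frac12,\frac14,\dots}\tau^{1-12/(d+3)} .$$
For $d\ge10$, the series converges and $2d/(d+3)\ge3/2$. This proves (B.3).

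Now let $\|b\|\le1$ and $Z=\{u\in\Omega:|F_b(u)|>h\}$. Choose $p$ of modulus one on $Z$ with $pF_b=|F_b|$. Cauchy–Schwarz in $y$ gives
$$h^2\omega(Z)^2\le\Big|\int_ZpF_b\,d\omega\Big|^2\le\iint_{Z\times Z}|F(u-u')|\,d\omega\,d\omega .$$
Hence $\omega(Z)\lesssim\rho h^{-2}$. We also have $|F_b|\le1$ and $\omega(\Omega)=\Lambda$. Integrating over $h\in[\Lambda^{-2},1]$ and using (B.1),
$$\mathcal E(\Lambda)\lesssim\Lambda^{-3}+\rho\log(2\Lambda).$$
This implies the stated bound.

**Case 2: $2\le d\le9$ and $\Lambda\le\varepsilon^{-\alpha}$.** Put $H=(1+\varepsilon\Lambda)^{2d/(d+2)}$, so that $1\le H\lesssim\Lambda$. Split $\Omega$ into $O(\Lambda/H)$ parts $\Omega'$, in each of which the height varies by at most $H$. By (B.2) and (3.1), every $u\in\Omega'$ satisfies
$$\int_{\Omega'}|k(u-u')|\,d\omega(u')\lesssim\sum_{\substack{1\le r\le 2H\\ r\text{ dyadic}}}r^{1-d/2}\Big(\varepsilon+\frac r\Lambda\Big)^d\lesssim\Big(\varepsilon+\frac1\Lambda\Big)^d\log(2\Lambda).$$
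Apply Lemma 8 to $d\sigma=\overline{F_b}\,1_{\Omega'}\,d\omega$, bound its right side by Schur's test, and sum over the parts. This gives
$$\mathcal E(\Lambda)\lesssim\frac{\Lambda^{1-d}(1+\varepsilon\Lambda)^{2d}}H\log(2\Lambda)\lesssim\Big(\Lambda^{1-d}+(\varepsilon^\alpha\Lambda)^{\frac{d^2+d+2}{d+2}}\Big)\log(2\Lambda).$$
The last exponent is at least $2$, and $\varepsilon^\alpha\Lambda\le1$, so the stated bound follows.

**Case 3: $\Lambda>\Lambda_0:=\varepsilon^{-\alpha}$.** If finite measures on $\mathbb R$ satisfy $|\sigma|\le\sigma'$, then for every $a\in\mathbb R$,
$$\int_{|\lambda-a|\le\Lambda_0/2}|\widehat\sigma|^2\le2\int_{|\lambda|\le\Lambda_0}|\widehat{\sigma'}|^2 .$$
To see this, insert the weight $2(1-|\lambda-a|/\Lambda_0)_+$, expand the square, and use the nonnegativity of the Fejér kernel.

Apply this inequality to the images of $b\nu$ and $|b|\nu$ under $y\mapsto|x-y|^2$. By Cases 1 and 2, the right side has $\nu$-average $O(\log(1/\varepsilon))$. Covering $\{\Lambda\le|\lambda|\le2\Lambda\}$ by intervals of length $\Lambda_0$ gives
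$$\mathcal E(\Lambda)\lesssim(\Lambda/\Lambda_0)\log(1/\varepsilon)\le(\delta\Lambda)^{3/2}.\qquad∎$$

## C Recovery from near-ties

### C.1 Alignment

We use the following result, stated with the constant case made explicit.

**Theorem 11 (Arias-Castro, 2017, Theorem 1).** *Let $U\subset\mathbb R^d$ be bounded, connected and open, and let $D$ be dense in $U$. A triplet-preserving map $D\to\mathbb R^d$ is either constant or the restriction of a similarity.*

An *infinitesimal similarity* is a field $V(x)=cx+Bx+b$, with $c\in\mathbb R$ and $B$ antisymmetric.

**Lemma 12.** *For small $\varepsilon$, some similarity $S$ minimizes $\int|S(f(x))-x|^2d\mu$. The residual $e(x)=S(f(x))-x$ satisfies $\max_X|e|\to0$ as $\varepsilon\to0$, uniformly in $X$ and $f$. For each infinitesimal similarity $V$,*
$$\Big|\int e\cdot V\,d\mu\Big|\le C_V\int|e|^2d\mu. \tag{C.1}$$

**Proof.** Take any sequence of instances with $\varepsilon_k\to0$. Normalize $f_k(X_k)$ to have diameter one and to contain the origin. Along a subsequence, $f_k(\pi_ka)$ converges for every $a$ in a countable dense set $D\subset U$. The limit preserves triplets. By Theorem 11, it extends to a map $\phi$ that is constant or a similarity.

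Suppose $x_k\in X_k$ and $x_k\to p$. Choose $a,a'\in D$ near $p$ with $|a-p|<|a-a'|$. For large $k$,
$$|f_k(\pi_ka)-f_k(x_k)|\le|f_k(\pi_ka)-f_k(\pi_ka')|.$$
Letting $k\to\infty$, and then $a,a'\to p$, shows that $f_k(x_k)\to\phi(p)$. Hence $\max_{X_k}|f_k-\phi|\to0$. The diameter normalization shows that $\phi$ is not constant.

After composing with $\phi^{-1}$, we may assume that $f_k(x)-x\to0$ uniformly. Then $(f_k)_*\mu_k$ converges to the uniform distribution on $U$. Least squares minimizers therefore exist for large $k$ and tend to the identity. This proves the uniform convergence.

Finally, differentiate the objective along the group of similarities generated by $V$. This gives $\int e(x)\cdot V(x+e(x))\,d\mu=0$, which implies (C.1). ∎

From now on, $f$ is aligned in this way, so that $f(x)=x+e(x)$.

### C.2 Counting near-ties

For a triplet $(x,y,y')$ and a vector field $v$, put
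$$g=|x-y'|^2-|x-y|^2,$$
$$\Psi_v=(x-y')\cdot(v(x)-v(y'))-(x-y)\cdot(v(x)-v(y)).$$
Fix a smooth probability density $\eta$ supported in $(0,1)$. For $t\neq0$ of either sign, let $\eta_t(g)=|t|^{-1}\eta(g/t)$.

If $\eta_t(g)>0$, then $g$ has the sign of $t$ and $|g|<|t|$. The map $f$ cannot reverse this comparison. Expanding the squared distances between the images gives
$$2\operatorname{sgn}(t)\,\Psi_e\ge-|t|-4\max\{|e(x)|,|e(y)|,|e(y')|\}^2. \tag{C.2}$$

A *window* is a smooth function $w$ with compact support in
$$\{(x,y,y')\in U\times\mathbb R^d\times U:\ y'\ne x,\ y'\ne y\}.$$
On its support, both $|\nabla_xg|$ and $|\nabla_{y'}g|$ are bounded below. A *test function* has the form $\Phi=w\,b(y)a(x)$ or $\Phi=w\,b(y)a(y')$, where $a,b$ are functions on $X$ and $|a|\le1$.

For a probability measure $\nu$ on $X$, define
$$T_t^\nu[\Phi]=\iiint\Phi\,\eta_t(g)\,d\mu(x)\,d\nu(y)\,d\mu(y'),\qquad T_0^\nu[\Phi]=\iint\Phi\,dm_y(x,y')\,d\nu(y).$$
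Here $m_y$ is surface measure on $\{(x,y')\in U^2:g=0\}$, divided by $|U|^2|\nabla_{x,y'}g|$. In $T_0^\nu$, we read $a$ as $a\circ\pi$.

By the coarea formula, the two marginals of $w\,dm_y$ have bounded densities $W(x,y)$ and $W'(y',y)$ with respect to the uniform distribution on $U$. These densities are Lipschitz in both arguments. In particular,
$$|T_0^\nu[\Phi]|\le C_w\|a\|_{L^1(\mu)}\|b\|_{L^1(\nu)}. \tag{C.3}$$

**Lemma 13.** *Let $\Phi$ be a test function. The following hold with constants that may depend on $w$.*

*(a) For every $\nu$ and every $\varepsilon\le|t|\le1$,*
$$|T_t^\nu[\Phi]-T_0^\nu[\Phi]|\lesssim(|t|+\varepsilon/|t|)\,\|b\|_{L^1(\nu)}.$$

*(b) For balanced $\nu$ and $\delta\le|t|\le s\le1$,*
$$|T_t^\nu[\Phi]-T_s^\nu[\Phi]|\lesssim\big(s^{\alpha-1}+(\delta/|t|)^{3/2}\big)\|b\|_{L^2(\nu)}.$$

**Proof.** (a) Suppose $a$ depends on $x$, and fix $x,y$. The function $y'\mapsto w\eta_t(g)$ is $O(t^{-2})$-Lipschitz. The $\varepsilon$-neighborhood of its support has volume $O(|t|)$. Replacing $\mu$ by the uniform distribution therefore changes its integral by $O(\varepsilon/|t|)$. By the coarea formula, the new integral is $W(x,y)+O(|t|)$. Now integrate in $x$ and $y$, using $W(\pi x,y)=W(x,y)+O(\varepsilon)$. If $a$ depends on $y'$, integrate in $x$ first.

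(b) Expand $w$ in an absolutely convergent Fourier series on a large box. This reduces the claim to products $a(x)b(y)a'(y')$ with $|a|,|a'|\le1$. Write
$$\eta_t(g)-\eta_s(g)=\int\big(\widehat\eta(t\lambda)-\widehat\eta(s\lambda)\big)\exp(2\pi i\lambda g)\,d\lambda .$$
For fixed $x$ and $\lambda$, the integrals in $y$ and $y'$ factor. Let $\mathcal E$ be the pinned energy of $(\mu+\nu)/2$. By Cauchy–Schwarz in $(x,\lambda)$, the difference is at most a constant times
$$\|b\|_{L^2(\nu)}\Big(s+\sum_{\Lambda=1,2,4,\dots}\min\{s\Lambda,\,1,\,(|t|\Lambda)^{-2}\}\,\mathcal E(\Lambda)\Big).$$
Apply Theorem 5. Its second term contributes $O((\delta/|t|)^{3/2})$. Its first term contributes $O(s)$ if $d\ge3$, and $O(s\log^2(2/s))$ if $d=2$. Both are $O(s^{\alpha-1})$. ∎

We next choose finitely many windows that detect a displacement of $y$ in any direction.

**Lemma 14.** *There are $c>0$, a finite partition $\{P_j\}$ of $\overline U\times\mathbb S^{d-1}$, nonnegative windows $w_j$, and signs $\kappa_j\in\{\pm1\}$ such that, for all $(y,\theta)\in P_j$,*
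$$\int w_j\,dm_y\ge c,\qquad\text{and}\qquad \kappa_j(x-y)\cdot\theta\le-c\ \text{ whenever }w_j(x,y,y')>0 .$$

**Proof.** Fix $(y_0,\theta_0)$. For any $y'\in U\setminus\{y_0\}$, the function $x\mapsto|x-y'|-|x-y_0|$ takes both signs on $U$. Since $U$ is connected, it has a zero. The set of $x\in U$ that are equidistant from $y_0$ and some $y'\in U\setminus\{y_0\}$ is thus nonempty, and it is open.

Choose such an $x_0$, with partner $y_0'$, so that $(x_0-y_0)\cdot\theta_0\neq0$. A bump function with small support around $(x_0,y_0,y_0')$ has both properties for all $(y,\theta)$ near $(y_0,\theta_0)$. The lemma follows by compactness. ∎

### C.3 A compactness lemma

Consider a sequence of aligned instances with $\varepsilon_k\to0$. Say that probability measures $\nu_k$ on $X_k$ are *resolved at scales $t_k>0$* if, for each window $w$ and both signs,
$$T^{\nu_k}_{\pm t_k}[\Phi]-T_0^{\nu_k}[\Phi]\to0$$
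uniformly over test functions with window $w$ and $|b|\le1$.

**Lemma 15.** *Let $M_k\to0$ and $t_k=o(M_k)$. Suppose that $\mu_k$ and $\nu_k$ are both resolved at scales $t_k$. Suppose also that sets $G_k\subset X_k$ satisfy*
$$\max_{G_k}|e_k|=O(M_k),\qquad\mu_k(G_k)\to1,\qquad\int_{G_k^c}|e_k|\,d\mu_k=o(M_k).$$
*Then $\nu_k\{y\in G_k:|e_k(y)|>\tau M_k\}\to0$ for every $\tau>0$.*

**Proof.** The fields $v_k=e_k1_{G_k}/M_k$ are uniformly bounded. By passing to subsequences, we may assume that $v_k\circ\pi_k$ converges weak-$*$ in $L^\infty(U)$ to a field $v$.

*Step 1: near-ties give a linear constraint.* Let $Y_k\subset G_k$, and let $w\ge0$ be a window. If $y\in G_k$ and $\eta_{\pm t_k}(g)>0$, then (C.2) gives
$$\pm\Psi_{v_k}\ge-o(1)-O(1)\big(1_{G_k^c}(x)+1_{G_k^c}(y')\big).$$
Multiply by $w1_{Y_k}(y)$ and apply $T^{\nu_k}_{\pm t_k}$. Each side is a finite linear combination of test functions, so we may replace this functional by $T_0^{\nu_k}$ at a cost of $o(1)$. Using (C.3) and both signs, we obtain
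$$T_0^{\nu_k}\big[w\,1_{Y_k}(y)\,\Psi_{v_k}\big]\to0. \tag{C.4}$$
The same holds with $\mu_k$ in place of $\nu_k$.

*Step 2: the weak limit vanishes.* Use (C.4) with $\mu_k$ and $Y_k=G_k$. Each term of $\Psi_{v_k}$ involves $v_k$ at a single point, and the corresponding marginal density is continuous. Weak convergence therefore gives
$$\iint w\,\Psi_v\,dm_y\,dy=0$$
for every nonnegative window supported in $U^3$.

The measure $dm_y\,dy$ is locally invariant under translating all three points together. By translating $w$ and averaging, the identity passes to mollifications $\tilde v$ of $v$ on any ball compactly contained in $U$. By continuity, $\Psi_{\tilde v}=0$ on all isosceles triplets in that ball.

Thus, for small $r$, the quantity
$$r\theta\cdot\big(\tilde v(x+r\theta)-\tilde v(x)\big)=r^2\,\theta^\top D\tilde v(x)\theta+\tfrac12r^3\,\partial_\theta\big(\theta^\top D\tilde v(x)\theta\big)+O(r^4)$$
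does not depend on the unit vector $\theta$. Here $\partial_\theta$ is the derivative in $x$ along $\theta$. The quadratic term shows that the symmetric part of $D\tilde v(x)$ equals $c(x)I$. The cubic term then shows that $\theta\cdot\nabla c(x)$ is independent of $\theta$, so $c$ is constant.

A field with antisymmetric Jacobian is affine. Hence $\tilde v$ is an infinitesimal similarity on the ball. Removing the mollification and using connectedness, $v$ is an infinitesimal similarity on $U$.

By Lemma 12 and the hypotheses,
$$\int|e_k|^2d\mu_k\le\max|e_k|\int|e_k|\,d\mu_k=o(M_k).$$
Dividing (C.1) by $M_k$ and taking $V=v$ gives $\int_U|v|^2=0$.

*Step 3: individual points have small error.* Fix $j$, and let $Y_k$ consist of those $y\in G_k$ with $|v_k(y)|>\tau$ and $(y,v_k(y)/|v_k(y)|)\in P_j$. Apply (C.4) with $w=w_j$.

The terms containing $v_k(x)$ or $v_k(y')$ tend to zero uniformly in $y$. Indeed, $v_k\circ\pi_k\to0$ weakly, and the marginal densities form a compact family of continuous functions as $y$ varies.

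The only other term is $(x-y)\cdot v_k(y)$. By Lemma 14, its contribution has absolute value at least $c^2\tau\,\nu_k(Y_k)$. So $\nu_k(Y_k)\to0$. Summing over $j$ completes the proof. ∎

### C.4 Proof of Theorem 6

**Step 1: the largest displacement is $O(\varepsilon)$.** Otherwise there are instances with $\varepsilon_k\to0$ for which $M_k=\max|e_k|$ satisfies $M_k/\varepsilon_k\to\infty$. Lemma 12 gives $M_k\to0$.

Set $t_k=\sqrt{\varepsilon_kM_k}$ and $G_k=X_k$. Let $\nu_k$ be the point mass at a point where $|e_k|=M_k$. By Lemma 13(a), both $\mu_k$ and $\nu_k$ are resolved at scales $t_k$. Lemma 15 with $\tau=1/2$ gives a contradiction.

**Step 2: a tail bound.** Let $\nu$ be balanced. We claim that there are constants $c_0,C_1>0$ such that, whenever $t\ge\delta$ and $\mu\{|e|>t\}\le c_0$,
$$\nu\{|e|>C_1t\}\lesssim\varepsilon^{2\alpha-2}+(\delta/t)^3. \tag{C.5}$$
Let $s=C_0\varepsilon$, where $C_0$ is a large constant. By Step 1 we may assume $t\le s$. Put $B=\{|e|>t\}$. Let $Y$ be the set of $y$ with $|e(y)|>C_1t$ and $(y,e(y)/|e(y)|)\in P_j$.

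If $y\in Y$, $x,y'\notin B$ and $w_j>0$, then Lemma 14 gives
$$\kappa_j\Psi_e\le-c|e(y)|+Ct .$$
For large $C_1$ and small $\varepsilon$, this is incompatible with (C.2) at scale $\kappa_jt$. Thus $\eta_{\kappa_jt}(g)=0$ on all such triplets. It follows that
$$T^\nu_{\kappa_jt}[\Phi]\le0,\qquad\text{where }\ \Phi=w_j\,1_Y(y)\big(1-1_B(x)-1_B(y')\big).$$

On the other hand, Lemma 14, (C.3) and Lemma 13(a) give
$$T_s^\nu[\Phi]\ge\big(c-Cc_0-Cs-C/C_0\big)\nu(Y)\ge\tfrac c2\,\nu(Y),$$
provided $c_0$ is small, $C_0$ is large, and $\varepsilon$ is small. Lemma 13(b) now yields
$$\nu(Y)\lesssim\big(\varepsilon^{\alpha-1}+(\delta/t)^{3/2}\big)\,\nu(Y)^{1/2}.$$
Solving for $\nu(Y)$ and summing over $j$ proves (C.5).

**Step 3: the root mean square error is $O(\delta)$.** Replacing $\nu$ by $(\mu+\nu)/2$, we may assume that $\mu\le2\nu$. If the claim fails, there are instances with $\varepsilon_k\to0$ and uniformly balanced $\nu_k$ such that
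$$M_k=\|e_k\|_{L^2(\nu_k)}\quad\text{satisfies}\quad M_k/\delta_k\to\infty .$$
By Step 1, $M_k\lesssim\varepsilon_k$.

By Chebyshev's inequality, there is a constant $C_2$ such that (C.5) applies to all $t\ge C_2M_k$. Let $G_k=\{|e_k|\le C_1C_2M_k\}$. Sum (C.5) over $t=2^iC_2M_k$, stopping at $t=O(\varepsilon_k)$ as Step 1 allows. This gives
$$\int_{G_k^c}|e_k|^2d\nu_k\lesssim\sum_t t^2\big(\varepsilon_k^{2\alpha-2}+(\delta_k/t)^3\big)\lesssim\varepsilon_k^{2\alpha}+\frac{\delta_k^3}{M_k}=o(M_k^2). \tag{C.6}$$
Since $\mu_k\le2\nu_k$, the sets $G_k$ satisfy the hypotheses of Lemma 15.

Take $t_k=\sqrt{\delta_kM_k}$. Apply Lemma 13(b) with $s=\sqrt{\varepsilon_k}$, and then Lemma 13(a) at scale $s$. Together they show that $\mu_k$ and $\nu_k$ are resolved at scales $t_k$.

Since $|e_k|=O(M_k)$ on $G_k$, Lemma 15 gives $\int_{G_k}|e_k|^2d\nu_k=o(M_k^2)$. Adding (C.6) yields $M_k^2=o(M_k^2)$, a contradiction. ∎
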